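# A Polynomial-Time Continuation Method for Linear Complementarity Problems with Rank-One Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear complementarity problems with a $P_0$-matrix and a nonempty bounded solution set. We show that such a problem can be solved exactly in deterministic polynomial time if every block of the matrix lying strictly above the diagonal has rank at most one. The lower triangle is arbitrary, and no bound on a handicap or a condition number is required. More generally, it suffices to be given a tree of index sets, with bounded branching and positive semidefinite terminal blocks, in which every set receives an input of rank at most one from its complement. The method follows parametric solution curves through a few points selected by iterative reweighting. If the assumption on the solution set is replaced by strict feasibility, deciding solvability is NP-complete, already for triangular matrices.

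**Keywords.** Linear complementarity problems, continuation methods, $P$-matrices, $P_0$-matrices, polynomial-time algorithms.

## 1 Introduction

Given an integral $n\times n$ matrix $M$ and an integral vector $q$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a pair $(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x_iy_i=0\quad (i\in N), \tag{1}$$

where $N=\{1,\dots,n\}$. We write $L$ for the input length and $M[B,C]$ for the submatrix with rows $B$ and columns $C$.

Yoshise and Kato [15] compared the continuation method of Chen and Mangasarian [3] with interior-point methods. The former was analyzed for matrices that are both $P_0$ and $R_0$. The latter are usually analyzed for positive semidefinite problems with a feasible interior point. Either hypothesis implies the following one (see [5]).

**Condition 1.1.** *The matrix $M$ is a $P_0$-matrix, and the solution set of (1) is nonempty and bounded.*

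Positive semidefinite problems are solvable in polynomial time [12]. Under Condition 1.1 no polynomial algorithm is known, even for $P$-matrices. The interior-point bounds of [11] depend on the handicap of $M$, which can be exponential in $L$ [6]; see [7] for its reduction by rescaling.

The experiments in [15], which led its authors to ask about a polynomial bound, use the matrices of Murty [13] and Fathi [9]:

$$\begin{pmatrix}1&2&2&\cdots\\0&1&2&\cdots\\0&0&1&\cdots\\ \vdots&\vdots&\vdots&\ddots\end{pmatrix},\qquad \begin{pmatrix}1&2&2&\cdots\\2&5&6&\cdots\\2&6&9&\cdots\\ \vdots&\vdots&\vdots&\ddots\end{pmatrix}.$$

Classical pivoting methods take exponentially many steps on them. Both are positive semidefinite, but they have a second feature in common:

$$\operatorname{rank}M[\{1,\dots,k\},\{k+1,\dots,n\}]\le 1\qquad(1\le k<n). \tag{2}$$

Thus the later variables feed back into the earlier ones through a single scalar. We show that this feature gives a polynomial bound under Condition 1.1, without monotonicity. We allow a more general structure.

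**Condition 1.2.** *A rooted tree of nonempty subsets of $N$ is given. Its root is $N$, and every nonterminal node is partitioned by its two or more children. Moreover:*

**(i)** *$\operatorname{rank}M[B,N\setminus B]\le1$ for every node $B$.*

**(ii)** *$M[B,B]$ is positive semidefinite for every terminal node $B$.*

**(iii)** *Every node has at most $b$ children that are singletons and at most $d$ other children, where $d\ge1$.*

Nothing is assumed about $M[N\setminus B,B]$. For a $P_0$-matrix, singletons satisfy (i) and (ii) automatically.

**Theorem 1.3.** *Under Conditions 1.1 and 1.2, a deterministic algorithm finds an exact solution of (1) in $2^{O(b)}L^{O(d)}$ bit operations. For fixed $d$ and $b=O(\log L)$, the time remains polynomial if Condition 1.2 holds only for a principal submatrix obtained by deleting a fixed number of given indices.*

The theorem covers the following problems satisfying Condition 1.1.

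- All problems satisfying (2), with an arbitrary lower triangle. Use the nodes $\{1,\dots,k\}$ and the singletons. It is enough that (2) hold for one $k$ in every $O(\log L)$ consecutive values.
- All problems whose indices are the vertices of a rooted tree such that $M_{ij}\ne0$ only if $j$ is $i$, the parent of $i$, or a descendant of $i$. Use subtrees and unions of sibling subtrees. This includes every matrix whose graph is a tree.
- Problems assembled along a tree as in Condition 1.2 from positive semidefinite blocks of any size. The assembled matrix need not be positive semidefinite.

The closest earlier result is due to Gärtner and Sprecher [10], who solved Hessenberg $P$-matrix problems in polynomial time. For a Hessenberg matrix, a zero variable disconnects the preceding indices from the later ones, which leaves few candidate bases. Under (2), no such disconnection need occur. We instead follow the solution curve of each subproblem as its scalar input varies. These curves can have exponentially many pieces, so we keep only a few points on each and learn where to place them.

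Our updates use the iterative reweighting of Clarkson [4] and the multiplicative weights method [1]. We also use the heavy paths of Sleator and Tarjan [14].

Theorem 1.3 does not bound the iterations of the method of [3] itself. It also leaves open cuts of rank two or more, and hence the general question on banded matrices asked in [10].

Section 2 studies the curves. Section 3 evaluates them along one path of the tree, and Section 4 treats the whole tree. In these three sections $M$ is a $P$-matrix. Section 5 passes to $P_0$-matrices and shows that strict feasibility cannot replace the assumption on the solution set.

## 2 The approximate solution curves

For a $P$-matrix, (1) has a unique solution for every $q$, and the solution is continuous and piecewise affine in $q$ [5]. Let $x^*$ be the solution of the given problem.

For each node $B$, write

$$M[B,N\setminus B]=u^B(w^B)^T .$$

If this block is nonzero, take $u^B$ to be a nonzero column, with index $j(B)$. Otherwise take $u^B=0$ and $w^B=0$.

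For nodes $C\subsetneq B$, put $\kappa_{C,B}=w^C_{j(B)}$, or $\kappa_{C,B}=0$ if $u^B=0$. Comparing the two factorizations of $M[C,N\setminus B]$ gives

$$u^B_C=\kappa_{C,B}\,u^C,\qquad w^C_{N\setminus B}=\kappa_{C,B}\,w^B. \tag{3}$$

If $B$ has input $s\in\mathbb R$ and variables $x\in\mathbb R^B$, we define the input of $C$ by

$$\sigma_C(x,s)=(w^C_{B\setminus C})^Tx_{B\setminus C}+\kappa_{C,B}\,s. \tag{4}$$

By (3), computing this input through an intermediate node gives the same value. The true inputs $s_B^*=(w^B)^Tx^*_{N\setminus B}$ satisfy $s_C^*=\sigma_C(x_B^*,s_B^*)$.

For $S\subseteq B$, let $g^B(S)\in\mathbb R^B$ equal $-M[S,S]^{-1}u_S^B$ on $S$ and zero elsewhere. Define

$$G_B=\operatorname{conv}\{g^B(S):S\subseteq B\}.$$

Note that $0\in G_B$ and $G_N=\{0\}$. These polytopes are used only in the analysis.

An *admissible curve* for $B$ is a continuous map $c:\mathbb R\to\mathbb R^B$ with finitely many affine pieces, all with slopes in $G_B$. By convexity,

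$$c(s)-c(s')\in(s-s')G_B .$$

A curve is *explicit* if its pieces are listed. For a terminal node $B$, the solution of $\mathrm{LCP}(M[B,B],q_B+su^B)$ is an admissible curve through $(s_B^*,x_B^*)$. We call it the *exact curve* of $B$. For a singleton it has at most two pieces.

Let $B$ be partitioned into nodes $C_1,\dots,C_r$, not necessarily its children. Write $w^a=w^{C_a}$ and $\kappa=(\kappa_{C_a,B})_a$. For $g=(g_1,\dots,g_r)$ with $g_a\in G_{C_a}$, define the $r\times r$ matrix $J(g)$ by

$$J_{aa}=1,\qquad J_{ae}=-(w^a_{C_e})^Tg_e\quad(a\ne e).$$

**Lemma 2.1.** *We have $\det J(g)>0$. If $\tau=J(g)^{-1}\kappa$, then $(\tau_1g_1,\dots,\tau_rg_r)\in G_B$.*

*Proof:* Write $x=(\tau_1g_1,\dots,\tau_rg_r)$. First suppose that $g_a=g^{C_a}(S_a)$ for every $a$, and let $S=\bigcup_a S_a$. Then

$$M[S,S]=D+UW.$$

Here $D$ is block diagonal with blocks $M[S_a,S_a]$. Column $a$ of $U$ is $u^{C_a}$ on $S_a$ and zero elsewhere. Row $a$ of $W$ is $w^a$ on $S\setminus S_a$ and zero on $S_a$. Since $J=I+WD^{-1}U$, we obtain

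$$\det J=\det M[S,S]/\det D>0.$$

Moreover, $Dx_S=-U\tau$ and $Wx_S=\tau-\kappa$. Hence $M[S,S]x_S=-U\kappa=-u_S^B$, so $x=g^B(S)$.

In general, $g_a$ occurs only in column $a$ of $J$, so $\det J$ is affine in each $g_a$ separately. By Cramer's rule, $\tau_a\det J$ is independent of $g_a$ and affine in each other $g_e$. Therefore $(\det J)x$ is also affine in each argument separately.

Expand every $g_a$ as a convex combination of the vectors $g^{C_a}(S_a)$. The first case shows that $\det J>0$, and that $x$ is a convex combination of vectors $g^B(S)$. ∎

**Lemma 2.2.** *Let $c_1,\dots,c_r$ be admissible curves for $C_1,\dots,C_r$. For every $s$, the system*

$$x_{C_a}=c_a(\sigma_{C_a}(x,s))\qquad(a=1,\dots,r) \tag{5}$$

*has a unique solution $x=\gamma(s)$. The map $\gamma$ is an admissible curve for $B$.*

*Proof:* In terms of the inputs $\sigma=(\sigma_1,\dots,\sigma_r)$, the system is $\Phi(\sigma)=s\kappa$, where

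$$\Phi_a(\sigma)=\sigma_a-\sum_{e\ne a}(w^a_{C_e})^Tc_e(\sigma_e).$$

For any $\sigma,\sigma'$, there is a $g\in\prod_aG_{C_a}$ with

$$c_a(\sigma_a)-c_a(\sigma_a')=(\sigma_a-\sigma_a')g_a,\qquad \Phi(\sigma)-\Phi(\sigma')=J(g)(\sigma-\sigma'). \tag{6}$$

By Lemma 2.1 and compactness, $J(g)^{-1}$ is uniformly bounded. Thus $\Phi$ is injective and has a closed image. The image is open by invariance of domain, so $\Phi$ is a piecewise affine homeomorphism. Finally, (6) and Lemma 2.1 give $\gamma(s)-\gamma(s')\in(s-s')G_B$. ∎

We call $\gamma$ the *join* of the curves. By (4) and uniqueness, joining in stages gives the same curve as joining at once.

A point $(s,x)$ is *consistent* for $B$ if

$$x-x_B^*\in(s-s_B^*)G_B.$$

Every point of an exact curve is consistent. At the root, consistency means $x=x^*$.

**Lemma 2.3.**

**(i)** *If the $r$ points $(\sigma_{C_a}(x,s),x_{C_a})$ in (5) are consistent, then $(s,x)$ is consistent.*

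**(ii)** *If $(t,x)$ and $(t',x')$ are consistent, $t<t'$, and $s_B^*\notin(t,t')$, then the segment between them consists of consistent points.*

**(iii)** *If $(t,x)$ is consistent and $t$ lies between $s_B^*$ and $s$, possibly at an endpoint, then $(s,x)$ is consistent.*

*Proof:* For (i), put $\Delta_a=\sigma_{C_a}(x,s)-s^*_{C_a}$ and write $x_{C_a}-x^*_{C_a}=\Delta_ag_a$ with $g_a\in G_{C_a}$. Then (4) gives $J(g)\Delta=(s-s_B^*)\kappa$, and Lemma 2.1 applies.

For (ii), the numbers $t-s_B^*$ and $t'-s_B^*$ do not have opposite signs, and $G_B$ is convex. Assertion (iii) follows from convexity and $0\in G_B$. ∎

We also need a bound on the sizes of numbers. A rational point $(s,x)$ has *height* at most $h$ if $(1,s,x)$ is proportional to an integer vector with entries at most $2^h$ in absolute value. A curve has height at most $h$ if, in these homogeneous coordinates, the line of each piece is spanned by two such integer vectors. Exact curves have height $O(L)$.

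**Lemma 2.4.** *Suppose that $c_a$ has height at most $h_a$, and that the numerator and denominator of $s$ are at most $2^{h_0}$ in absolute value. Then $(s,\gamma(s))$ has height at most*

$$h_0+2\sum_{a=1}^r h_a+O(L^2).$$

*The curve $\gamma$ satisfies the same bound with $h_0=0$.*

*Proof:* Fix the pieces used in (5), and write

$$(1,\sigma_a,x_{C_a})=\lambda_ap_a+\lambda_a'p_a',$$

where $p_a,p_a'$ are the spanning integer vectors. The first coordinates and the equations (4) give $2r$ linear equations for the $\lambda_a,\lambda_a'$. They are nonsingular by Lemma 2.1.

Multiply equation (4) for $C_a$ by a nonzero entry of $u^{C_a}$, if there is one. The coefficient matrix becomes integral, and the two columns belonging to $a$ have entries at most $2^{h_a+O(L)}$. Its determinant is therefore at most $2^{2\sum h_a+O(L^2)}$.

The Cramer numerator of $\lambda_a$ omits its own column. Multiplication by $p_a$ restores at most the omitted factor $2^{h_a}$, and the same holds for $\lambda_a'p_a'$. This proves the first assertion. Evaluating the affine formula at $s=0$ and $s=1$ proves the second. ∎

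## 3 Continuation along a path of the tree

We first describe how points are selected. For an integer $K$, consider the pairs

$$\mathcal U(K)=\{(p,p')\in\mathbb Z^2:|p|\le K,\ 1\le p'\le K\}.$$

There are at most $3K^2$ pairs. We call the fractions $p/p'$ the *values* of $\mathcal U(K)$.

A *weight* is a positive rational step function $\omega$ on $\mathbb R$ whose steps are points or intervals with rational endpoints. The mass of a set $A$ is the sum of $\omega(p/p')$ over the pairs with $p/p'\in A$. Dividing by the total mass gives a probability measure $\mu$.

The mass of an interval is computable in time polynomial in $\log K$ and the lengths of the descriptions. Indeed, this reduces to counting lattice points in rational polygons, which takes polynomial time [2]. Quantiles are then computable by bisection and continued fractions.

The *gaps* of a closed set $Z\subseteq\mathbb R$ are the components of $\mathbb R\setminus Z$.

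**Lemma 3.1.** *Let $0<\varepsilon<1$. Let $Z$ be a finite union of closed rational intervals, possibly degenerate or unbounded, whose gaps have measure at most $\varepsilon$. In polynomial time we can find a set $\Sigma\subseteq Z$ of at most $2/\varepsilon$ points whose gaps also have measure at most $\varepsilon$. Each point of $\Sigma$ is an endpoint of $Z$ or a value of $\mathcal U(K)$.*

*Proof:* Start with $t_0=-\infty$. While $\mu((t_i,\infty))>\varepsilon$, let $\tau$ be the first value with $\mu((t_i,\tau])>\varepsilon$. The interval $(t_i,\tau]$ meets $Z$, since it cannot lie in a gap. Let $t_{i+1}$ be the largest point of this intersection.

Every resulting gap has measure at most $\varepsilon$. Moreover, $\mu((t_i,t_{i+2}))>\varepsilon$, where the point after the last one is taken to be $+\infty$. Using alternate indices gives the bound on the number of points. ∎

Now let $B_0\subset B_1\subset\dots\subset B_m$ be a path of the tree, with $m\ge1$ and $B_{k-1}$ a child of $B_k$. Its *attached nodes* are $B_0$ and the children of $B_1,\dots,B_m$ that are not on the path. They partition $B_m$.

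Suppose that explicit admissible curves are given for the attached nodes. Let $\gamma_0$ be the curve of $B_0$. Let $\gamma_k$ be the join of $\gamma_{k-1}$ with the curves of the other children of $B_k$, and put

$$\varphi_k(s)=\sigma_{B_{k-1}}(\gamma_k(s),s).$$

Let $Q$ bound, for every $k$, the product of the numbers of pieces of these other children.

Our task is to evaluate $\gamma_m$ at a given rational number $\bar s$. Nested bisection would take time exponential in $m$. We avoid it through the following observation: one point of $\gamma_{k-1}$ answers a comparison for all inputs of $B_k$ at once.

**Lemma 3.2.** *Given $t$ and $X=\gamma_{k-1}(t)$, we can compute a piecewise affine function $T_t$ with at most $Q$ pieces such that*

$$\operatorname{sign}(\varphi_k(s)-t)=\operatorname{sign}(T_t(s)-t)\qquad(s\in\mathbb R). \tag{7}$$

*Whenever these signs are zero, we can also compute $\gamma_k(s)$. The time is polynomial in $Q$ and the length of the data.*

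*Proof:* Number the children of $B_k$ so that $B_{k-1}$ is the first. Replace its curve by the constant $X$, which is admissible. Let $T_t(s)$ be its input in the resulting join. We compute this join by trying every combination of pieces of the other children. Each combination gives a nonsingular linear system and an interval of inputs on which its solution is valid.

Fix $s$. Take the inputs of the children in this modified join, and replace the first by $t$. Call the resulting vector $\sigma'$. Since $X=\gamma_{k-1}(t)$, the original map $\Phi$ satisfies

$$\Phi(\sigma')-s\kappa=(t-T_t(s),0,\dots,0)^T.$$

Comparing with the solution of $\Phi(\sigma)=s\kappa$ through (6) gives

$$t-\varphi_k(s)=(J(g)^{-1})_{11}\,(t-T_t(s)).$$

By Lemma 2.1,

$$(J(g)^{-1})_{11}=\frac{\det J(0,g_2,\dots,g_r)}{\det J(g)}>0.$$

This proves (7). If $T_t(s)=t$, the modified join solves the original system. ∎

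Define the unknown inputs $s_m^\circ=\bar s$ and $s_{k-1}^\circ=\varphi_k(s_k^\circ)$. By Lemma 2.4 and (4), we can choose $K$ with polynomially many bits so that all of them are values of $\mathcal U(K)$.

At each level $k<m$, start with the weight $\omega_k\equiv1$ on $\mathcal U(K)$. At level $m$, use the single value $\bar s$ with weight one, so that $\mu_m$ is always a point mass. Put

$$\delta=\frac1{m+2},\qquad \eta=\frac\delta2 .$$

**Algorithm A.**

**Step 0.** Apply Lemma 3.1 to $\mu_0$ with $Z=\mathbb R$ and $\varepsilon=\delta$, obtaining $\Sigma_0$. Evaluate $\gamma_0$ on $\Sigma_0$, and set $k=1$.

**Step 1.** Using Lemma 3.2, compute $Z=\varphi_k^{-1}(\Sigma_{k-1})$ and the set $\varphi_k^{-1}(I)$ for each gap $I$ of $\Sigma_{k-1}$.

**Step 2.** Check whether some gap $I$ satisfies

$$\mu_k(\varphi_k^{-1}(I))>\mu_{k-1}(I)+\delta. \tag{8}$$

If so, choose one. Multiply $\omega_{k-1}$ by $1+\eta$ on $I$, divide $\omega_k$ by $1+\eta$ on $\varphi_k^{-1}(I)$, and return to Step 0.

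**Step 3.** If $k=m$, compute $\gamma_m(\bar s)$ by Lemma 3.2 and stop. Otherwise apply Lemma 3.1 to $\mu_k$ and $Z$ with $\varepsilon=(k+1)\delta$, obtaining $\Sigma_k$. Evaluate $\gamma_k$ on $\Sigma_k$ by Lemma 3.2, increase $k$ by one, and go to Step 1.

**Theorem 3.3.** *Algorithm A computes $\gamma_m(\bar s)$ in time polynomial in $L$, $Q$, and the lengths of $\bar s$ and of the given curves.*

*Proof:* We first show that Step 3 is well defined. Inductively, every gap of $\Sigma_{k-1}$ has $\mu_{k-1}$-measure at most $k\delta$. A gap of $Z$ is connected and its image under $\varphi_k$ avoids $\Sigma_{k-1}$. By continuity, this image lies in a single gap $I$. If (8) fails for every $I$, each gap of $Z$ therefore has $\mu_k$-measure at most $(k+1)\delta$.

Thus Lemma 3.1 applies for $k<m$. For $k=m$, we have $(m+1)\delta<1$, so the point mass $\bar s$ belongs to $Z$.

Next we count the updates. Since

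$$s_{k-1}^\circ\in I\iff s_k^\circ\in\varphi_k^{-1}(I),$$

the product $\prod_k\omega_k(s_k^\circ)$ always equals one. The product of the total masses is consequently at least one, and it is initially at most $(3K^2)^m$. An update multiplies it by

$$\bigl(1+\eta\mu_{k-1}(I)\bigr)\Bigl(1-\frac{\eta}{1+\eta}\mu_k(\varphi_k^{-1}(I))\Bigr)\le e^{-\eta\delta+\eta^2}=e^{-\delta^2/4}.$$

There are therefore at most $4m\delta^{-2}\log(3K^2)$ updates.

Each $\Sigma_k$ has $O(m)$ points, so Step 1 produces $O(mQ)$ intervals. The weights accordingly have polynomially many steps, and their values are powers of $1+\eta$ with polynomially bounded exponents.

It remains to bound the lengths of the selected points. A point of $\Sigma_k$ is a value of $\mathcal U(K)$ or an endpoint of $Z$. At an endpoint $s$, some adjacent piece of $\varphi_k$ is nonconstant. Hence $\alpha s+\beta=t$, where $t\in\Sigma_{k-1}$ and $\alpha\ne0$ and $\beta$ are the coefficients of that piece.

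Lemma 2.4, applied to the join of the attached curves inside $B_k$, bounds the lengths of $\alpha$ and $\beta$ by one polynomial for all $k$. Thus the lengths of the points grow only additively from level to level. The same lemma bounds the lengths of their images under $\gamma_k$. ∎

## 4 The polynomial bound for $P$-matrices

Algorithm A requires explicit curves for the attached nodes. Evaluating those curves recursively on demand would multiply the running time at every level of branching. We replace them by short polygonal curves and correct the replacements by a second reweighting.

If the root is terminal, we apply [12]. Otherwise, start at the root and repeatedly move to a largest child until a terminal node is reached. Construct such a path recursively from every nonterminal attached node.

Call the root and all attached nodes other than singletons *heads*. There are at most $n$ heads. A nonterminal node attached to the path of a head $B$ has at most $|B|/2$ elements.

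Choose $K_0=2^{O(L)}$ so that every true input $s_B^*$ is a value of $\mathcal U(K_0)$. Give each head $B\ne N$ the weight $\omega_B\equiv1$, and put $\varepsilon=1/(4n^2)$.

**Algorithm B.**

**Step 1.** For every head $B\ne N$, obtain a grid $\Sigma_B$ from Lemma 3.1 with $Z=\mathbb R$, and add the points $\pm K_0$.

**Step 2.** Process these heads from the bottom upward.

- If $B$ is terminal, evaluate its exact curve on $\Sigma_B$ by the polynomial algorithm of [12].
- Otherwise, evaluate the join of its attached curves on $\Sigma_B$ by Algorithm A. Singletons use their exact curves.

Define the curve $c_B$ by linear interpolation between the computed points, and make it constant outside $[-K_0,K_0]$.

**Step 3.** Evaluate the join at the root at input zero by Algorithm A. Stop if the result solves (1).

**Step 4.** Mark the computed root point. Each marked point of a nonterminal head determines an input $\sigma$ for every head $C$ attached to its path. Proceeding downward, make the following marks in $C$.

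- If $\sigma\in\Sigma_C$, mark that grid point.
- If $\sigma$ lies in a bounded gap, mark the gap and its two endpoints.
- If $\sigma$ lies outside the grid, mark the nearest grid point.

**Step 5.** Double each $\omega_C$ on the union of its marked gaps, and return to Step 1.

Every $c_B$ is admissible. Its bounded pieces are chords of an admissible curve, and its unbounded pieces have slope zero. The calls to Algorithm A are therefore valid.

**Lemma 4.1.** *Each head has at most $n$ marked gaps. If Step 3 fails, then some head $C$ has its true input $s_C^*$ in a marked gap.*

*Proof:* Consider a sequence of heads $N=H_0\supset H_1\supset\dots\supset H_\ell$, each attached to the path of its predecessor. Each marked point of $H_{i-1}$ produces at most one marked gap and two marked points of $H_i$. Hence $H_\ell$ has at most $2^{\ell-1}$ marked gaps. The heads before $H_\ell$ are nonterminal, and their sizes at least halve at each step. Thus $2^{\ell-1}\le n$.

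Suppose that no marked gap contains its true input. We prove from the bottom upward that every marked point is consistent. This holds for terminal heads, whose computed points lie on exact curves.

A marked point of any other head is obtained from one point of each attached curve. The points used on singleton curves are consistent. Those used on the other attached curves are consistent by induction and Lemma 2.3(ii) and (iii). Lemma 2.3(i) then shows that the marked point is consistent.

In particular, the root point equals $x^*$, contrary to the failure of Step 3. ∎

**Theorem 4.2.** *If $M$ is a $P$-matrix satisfying Condition 1.2, Algorithm B finds $x^*$ in $O(nL)$ rounds and $2^{O(b)}L^{O(d)}$ bit operations.*

*Proof:* By Lemma 4.1, each unsuccessful round at least doubles $\prod_C\omega_C(s_C^*)$. It multiplies the product of the total masses by at most

$$(1+n\varepsilon)^n\le e^{1/4}.$$

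After $t$ unsuccessful rounds we therefore have

$$2^t\le(3K_0^2)^ne^{t/4},$$

which gives $t=O(nL)$.

Each grid has $O(n^2)$ points. A round thus makes $O(n^3)$ calls to Algorithm A or to [12], and we may take $Q=2^b\,(O(n^2))^d$.

Finally, we bound the height $H(B)$ of $c_B$. Grid points have $O(L)$ bits, and the curves used for terminal nodes have height $O(L)$. By Lemma 2.4, there is a number $P=O(L^2)$ such that

$$H(B)\le P+2\sum_C H(C),$$

where $C$ ranges over the nonterminal nodes attached to the path of $B$. These nodes satisfy $|C|\le|B|/2$ and $\sum_C|C|\le|B|-1$. Induction gives

$$H(B)\le P+P|B|(|B|-1)\le P|B|^2.$$

All data passed to Algorithm A therefore have polynomial length, and Theorem 3.3 completes the proof. ∎

**Corollary 4.3.** *Fix $k$ and $d$, and let $b=O(\log L)$. A $P$-matrix problem is solvable in polynomial time if Condition 1.2 holds after deleting $k$ given indices.*

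*Proof:* Use induction on $k$, and suppose that $n$ is a deleted index. Fix $x_n=t\ge0$, solve the problem on the other indices, and let $h(t)$ be the resulting value of $y_n$.

The difference of two such solutions satisfies $\Delta x_i\Delta y_i\le0$ for $i<n$. For a $P$-matrix and $\Delta x\ne0$, some product $\Delta x_i(M\Delta x)_i$ is positive [5]. Hence $h$ is strictly increasing.

If $h(0)\ge0$, then $x_n^*=0$. Otherwise $x_n^*$ is the zero of $h$. It is a fraction with $O(L)$ bits, so $O(L)$ bisection steps and continued fractions recover it. Each subproblem has polynomial length, and the recursion has fixed depth. ∎

## 5 The extension to $P_0$-matrices

If $M$ is a $P_0$-matrix and $\varepsilon>0$, then $M+\varepsilon I$ is a $P$-matrix. Let $x(\varepsilon)$ solve $\mathrm{LCP}(M+\varepsilon I,q)$. We use the following result of Facchinei and Kanzow.

**Theorem 5.1** (see [8]). *Under Condition 1.1, $x(\varepsilon)$ remains bounded as $\varepsilon\downarrow0$.*

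*Proof of Theorem 1.3:* Adding $\varepsilon I$ preserves Condition 1.2. For each basis $S$, the components of the basic solution $(x,y)$ of the regularized problem are rational functions of $\varepsilon$. Their numerators and denominators are integer polynomials with coefficients at most $2^{O(L)}$ in absolute value. Consequently, we can choose $\varepsilon_0=2^{-O(L)}$ so that none of these polynomials, unless identically zero, has a root in $(0,\varepsilon_0]$.

Clear denominators and compute $x(\varepsilon_0)$ by Theorem 4.2 or Corollary 4.3. Let $S$ be its support. The signs of the basic solution for $S$ do not change on $(0,\varepsilon_0]$, so throughout this interval

$$x_S(\varepsilon)=-(M[S,S]+\varepsilon I)^{-1}q_S,\qquad x_{N\setminus S}(\varepsilon)=0.$$

These rational functions are bounded near zero by Theorem 5.1, and hence have finite limits. We compute their numerators and denominators by interpolation, and obtain the limits from the lowest-order coefficients. By continuity, the limiting vector solves (1). ∎

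As observed in [15], the two hypotheses recalled in the Introduction both imply the $P_0$ property and the existence of a feasible interior point. Those two properties alone do not suffice for Theorem 1.3 unless $\mathrm P=\mathrm{NP}$. The NP-completeness of $P_0$-matrix problems is known [11]; the following variant has the structure needed here.

**Proposition 5.2.** *Deciding whether (1) has a solution is NP-complete for lower triangular $P_0$-matrices, even when a feasible interior point is supplied.*

*Proof:* Membership in NP is standard. Let $a_0,a_1,\dots,a_m$ be an instance of Subset Sum. Introduce, in order, variables $z$, $p_1,\dots,p_m$ and $r_1,\dots,r_m$, with respective slacks

$$z+1,\qquad z,\qquad r_j-2p_j+1.$$

Append $2m+2$ variables that occur in no slack, and give them the slacks

$$z+r_j-p_j,\qquad z+1-p_j,\qquad z\pm\Bigl(\sum_{j=1}^m a_jp_j-a_0\Bigr).$$

The matrix is lower triangular with a nonnegative diagonal, so it is a $P_0$-matrix. An interior point is obtained by taking $r_j=2$, taking $z$ sufficiently large, and setting all other variables to one.

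In a solution, $z=0$ and $r_j=\max\{0,2p_j-1\}$. The inequalities $r_j\ge p_j$ and $0\le p_j\le1$ force $p_j\in\{0,1\}$. The last two slacks force $\sum_j a_jp_j=a_0$. Conversely, any such subset gives a solution with the appended variables equal to zero. ∎
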